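\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\hw}{\widehat w}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Bellman Calibration for Marginalized Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellman calibration adjusts an estimated occupancy ratio so that the adjoint Bellman equation holds on average within each of its level sets. Van der Laan and Kallus recently showed that an isotonic procedure reaches calibration error about $n^{-1/3}$ from $n$ transitions. We determine how much accuracy \emph{any} procedure must give up to be calibrated. Suppose that the ratio is bounded above and below, the effective horizon is $H$, the initial estimate has error $\eps$, and the calibration error must be brought down to $\kappa\ll\eps$. For $\kappa\ge n^{-1/3}$, the minimax error of the calibrated weight is of order $\min\{1,\sqrt H\eps,\eps^2/\kappa\}$. Thus no calibrator preserves accuracy at long horizons, and the horizon factor in the known oracle inequality is forced by calibration itself. We also determine the minimax error for smaller $\kappa$, measuring calibration in $L^1$ and allowing randomized weights. The cube-root rate can be improved, but at long horizons only to $n^{-2/5}$. There, tightening $\kappa$ by a constant factor can raise the minimax error from $n^{-1/5}$ to a constant. The lower bounds cover arbitrary weights, and an anchored isotonic procedure followed by rounding matches them up to universal constants.
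\end{abstract}

\section{Introduction}

Marginalized importance weighting reduces off-policy evaluation to the estimation of one function, the ratio of the target policy's discounted occupancy to the offline distribution \citep{liu,dualdice,mwl}. This ratio solves an adjoint Bellman equation, which fitted ratios usually violate. Van der Laan and Kallus \citep{source} proposed removing the part of the violation that is visible from the fitted values, and called the resulting property Bellman calibration. Their isotonic procedure has calibration error of order $n^{-1/3}$, up to logarithms. They also prove a KL oracle inequality in which the error of the best monotone correction is multiplied by the effective horizon $H=(1-\gamma)^{-1}$.

In supervised learning, calibration is essentially free: replacing a prediction by the conditional mean of the label given that prediction cannot increase a proper loss. One would like the same for occupancy ratios. The factor $H$ leaves room for a large loss, however, and in the experiments of \citep{source} calibration helps three base estimators but harms the most accurate one. Two questions follow. Could a different calibrator avoid the loss? And how far below $n^{-1/3}$ can the calibration error be pushed?

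Neither question concerns calibration alone, because the constant weight $1$ is perfectly calibrated. We therefore give the procedure an estimate with error $\eps$, impose a calibration budget $\kappa$, and ask for the smallest worst-case error of its output. Without the budget, the procedure could return its input. Any error beyond $\eps$ is the price of calibration.

\medskip\noindent\textbf{Contributions.}
We prove the following.
\begin{enumerate}[leftmargin=1.5em,itemsep=0.25em]
\item \textbf{Calibration cannot preserve accuracy.} Every procedure that meets the budget has worst-case error at least of order $\min\{1,\sqrt H\eps,\eps^2/\kappa\}$, at every sample size. Its output need not be monotone, or even a function of the initial estimate.
\item \textbf{There is a barrier at $n^{-2/5}$.} At long horizons, a budget below a constant multiple of $n^{-2/5}$ forces constant error, even for nearly exact inputs. Without dynamics the corresponding threshold is $n^{-1/2}$.
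\item \textbf{These are the only additional costs of the dynamics.} An anchored isotonic procedure, followed by randomized rounding when the budget is small, attains the lower bounds. This gives the minimax error jointly in $(n,H,\eps,\kappa)$, with no logarithmic gap.
\end{enumerate}

\subsection{Related work}

\paragraph{Bellman calibration.}
The closest work is \citep{source}, which builds on fitted occupancy-ratio evaluation \citep{fore}. Value-function versions appear in \citep{vcal,morimura}. These papers give upper bounds for particular procedures. We know of no earlier lower bound on the accuracy of arbitrary Bellman-calibrated weights.

\paragraph{Projected fixed points.}
Lower bounds on approximation factors in misspecified policy evaluation are proved in \citep{mou,amortila}, and the role of state aggregation is studied in \citep{jia}. There the learner cannot identify a good approximation. Here it is handed one, and the calibration constraint forces it to move away. We borrow from this literature the device of hiding signs among many rarely observed states. We also use the known link between temporal differences and Dirichlet forms \citep{ollivier}. Anchoring a fixed-point iteration goes back to \citep{halpern}, and shrinking a ratio recursion toward the constant weight appears in \citep{gelada}.

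\paragraph{Calibration without dynamics.}
The tradeoff between the number of bins and the calibration error is studied in \citep{kumar,sun}. The exponent $2/5$ is known for a different problem, calibrated multiaccuracy, from Gibbs and Tibshirani \citep{gibbs} and Lu, Noarov, and Roth \citep{lnr}. That problem requires additional moments to be matched as precisely as the calibration moments. We impose no such requirement: the dynamics produce the barrier even when only constant accuracy is requested. Our second hard family has the same form as that of \citep{lnr}, an increasing baseline perturbed by hidden signs. The rounding grid in Section~\ref{sec:round} is due to \citep{lnr}. We combine it with a range penalty, of the kind used in bounded isotonic regression \citep{luss}, to cancel its remaining calibration error.

\section{Occupancy ratios and calibration budgets}

\subsection{Occupancy ratios and Bellman calibration error}

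Let $\nu$ be the offline distribution on a state--action space $\mathcal X$. Let $P_\pi$ be the transition kernel and $\mu_0$ the initial distribution induced by the target policy. For $\gamma\in[0,1)$, the discounted occupancy $\mu$ and its ratio $w$ are defined by
\begin{equation}\label{eq:occ}
 \mu=(1-\gamma)\mu_0+\gamma\mu P_\pi,\qquad w=d\mu/d\nu .
\end{equation}
We write $\E_\nu$ or $\E_\mu$ for expectation with $X\sim\nu$ or $X\sim\mu$ and $X^+\sim P_\pi(\cdot\mid X)$. We abbreviate $f(X^+)$ to $f^+$ and the $L^p(\nu)$ norm to $\|\cdot\|_p$.

A \emph{weight} is a nonnegative integrable function $\omega$. Its imbalance against a test function $f$ is
\begin{equation}\label{eq:D}
 D(\omega,f):=\E_\nu[\omega(f-\gamma f^+)]-(1-\gamma)\E_{\mu_0}f
 =\E_\nu[(\omega-w)(f-\gamma f^+)],
\end{equation}
where the second equality is \eqref{eq:occ}. Its calibration errors are
\[
 \Cal_1(\omega):=\sup_{\|g\|_\infty\le1}|D(\omega,g\circ\omega)|,
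 \qquad
 \Cal_2(\omega):=\sup_{\|g\circ\omega\|_2\le1}|D(\omega,g\circ\omega)| .
\]
The second is the error studied in \citep{source}. The first is the analogue of expected calibration error. Since $\Cal_1\le\Cal_2$, our lower bounds apply to both.

A weight may be \emph{randomized}: it may depend on a uniform seed that is appended to the action and drawn afresh at every visit. The seed affects neither the dynamics nor $w$, and the definitions above apply on the enlarged space.

\subsection{The constrained minimax problem}

The calibration sample consists of $n$ i.i.d.\ pairs $(X_i,X_i^+)$ with $X_i\sim\nu$, and $n$ independent draws from $\mu_0$. Their empirical measures are $\Pn$ and $\mathbb P_{0,n}$. The initial estimate $\hw$ is fixed. For a given $\gamma$ and $0<\eps\le1/8$, let $\mathcal M(\eps)$ contain all instances $(\mathcal X,\nu,P_\pi,\mu_0,\hw)$ satisfying two conditions.
\begin{enumerate}[label=\textbf{B\arabic*},leftmargin=2.5em]
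\item \textit{Bounded ratios.} Both $w$ and $\hw$ take values in $[1/2,2]$.
\item \textit{Initial accuracy.} $\|\hw-w\|_2\le\eps$.
\end{enumerate}
A \emph{calibrator} knows $\mathcal X,\hw,\gamma,\eps,\kappa$ and maps the sample, and any internal randomness, to a weight $\omega$. It is \emph{feasible} if $\E\,\Cal_1(\omega)\le\kappa$ throughout $\mathcal M(\eps)$. We study
\[
 R:=\inf_{\text{feasible}}\ \sup_{\mathcal M(\eps)}\ \E\|\omega-w\|_1 .
\]
For a deterministic weight, this loss is the largest policy-value error over rewards bounded by one. By \eqref{eq:D}, $\Cal_1(\hw)\le2\eps$, so the case of interest is $\kappa\ll\eps$. Throughout,
\[
 H:=\frac1{1-\gamma},\qquad b:=\frac1{n\kappa^2}.
\]
Thus $b$ is the bin width at which a histogram has sampling error $\kappa$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only universal constants.

\section{The calibration--accuracy frontier}

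Our main result determines $R$ on both sides of $n^{-2/5}$.

\begin{theorem}[Minimax price of Bellman calibration]\label{thm:main}
There are universal constants $0<c_0<1<C_0$ such that, for all $n\ge1$, $\gamma\in[0,1)$, $\eps\in(0,1/8]$ and $0<\kappa\le c_0\eps$,
\[
 R\asymp
 \begin{cases}
 1\wedge\Bigl\{\min\bigl(\sqrt H\eps,\ \eps^2/\kappa\bigr)+b\Bigr\},&\kappa\ge C_0n^{-2/5},\\[1ex]
 1\wedge\bigl\{\sqrt H\eps+b+Hb^2\bigr\},&\kappa\le c_0n^{-2/5}.
 \end{cases}
\]
\end{theorem}

When $H=1$, both lines reduce to $1\wedge(\eps+b)$, and the only cost is that of binning. The dynamics add two effects.

First, they amplify the initial error. Reducing the calibration error from $\eps$ to $\eps/t$ multiplies the estimation error by $t$, until $t$ reaches $\sqrt H$ or the error becomes constant. For example, if $H\ge n^{1/3}$, every calibrator with cube-root calibration error turns some input with error $n^{-1/6}$ into an output with constant error.

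Second, they make the frontier jump. Take $\eps=n^{-1/3}$, $H\ge n^{2/5}$ and $n$ large. Then
\[
 R\asymp n^{-1/5}\quad\text{at }\kappa=C_0n^{-2/5},
 \qquad
 R\asymp1\quad\text{at }\kappa=c_0n^{-2/5}.
\]

We next return to the norms and the transformations used in \citep{source}. Define $R_{\rm mon}$ like $R$, with three changes: the output must be a deterministic nondecreasing function of $\hw$, the budget applies to $\Cal_2$, and the risk is $(\E\|\omega-w\|_2^2)^{1/2}$. Then $R\le R_{\rm mon}$.

\begin{corollary}[Monotone post-processing]\label{cor:mon}
Let $\kappa\le c_0\eps$.
\begin{enumerate}[label=(\alph*)]
\item If $b\le\eps$, which holds whenever $\kappa\ge n^{-1/3}$, then
$R_{\rm mon}\asymp R\asymp\min\{1,\sqrt H\eps,\eps^2/\kappa\}$.
\item Let $\Gamma=(\eps+b)^2/(\kappa+1-\gamma)$. Then $R_{\rm mon}\lesssim\sqrt\Gamma$, whereas $R\gtrsim1$ if $\Gamma\ge4c_0^{-5}$.
\end{enumerate}
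\end{corollary}

By part (b), the point at which all accuracy is lost depends neither on randomization nor on the choice between the two norms. For sufficiently accurate inputs it is $\kappa\asymp n^{-2/5}\wedge H^{1/4}n^{-1/2}$.

Part (a) also settles the KL risk. The generalized Pinsker inequality proved in \citep{source}, and the bound $t\log t-t+1\le(t-1)^2$, give
\[
 \frac{\|\omega-w\|_1^2}{4+2\|\omega-w\|_1}
 \le\E_\nu\Bigl[\omega\log\frac\omega w-\omega+w\Bigr]
 \le2\|\omega-w\|_2^2 .
\]
The left side is convex and increasing in $\|\omega-w\|_1$. For $\kappa\ge n^{-1/3}$, the minimax KL risk is therefore of order $\min\{1,H\eps^2,\eps^4/\kappa^2\}$, while the input has KL error at most $2\eps^2$. In particular, no calibrator whose calibration error tends to zero can avoid the factor $H$ that multiplies the approximation error in \citep[Theorem~5.2]{source}.

\section{Lower bounds for arbitrary calibrators}\label{sec:lower}

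We use two families of finite, single-action MDPs. In both, $\nu$ may be revealed to the calibrator, $\|\hw-w\|_\infty\le\eps$, and $\mu_0=\mu=\mu P_\pi$. Both contain an isolated absorbing state $*$ with $\nu(*)=1/2$ and the largest fitted value, $\hw(*)=5/4$.

The families satisfy the model conditions A1 and A4 of \citep{source} with universal constants. Indeed, $d\mu_0/d\nu=w\in[1/2,2]$. Moreover, a weight $\omega$ that is nondecreasing in $\hw$ and has mean at most $2$ is bounded by $4$, so $(\omega\nu)P_\pi\le8\mu\le16\nu$.

\subsection{Amplification of the initial error}\label{sec:fam1}

Fix integers $L,M\ge1$ with $\eps L\le1/4$, and signs $\theta\in\{\pm1\}^{L\times M}$. The states other than $*$ are the triples $(j,i,s)\in[L]\times[M]\times\{\pm1\}$, all of equal $\nu$-mass. Such a state has \emph{level} $j$ and \emph{direction} $\sigma=s\theta_{ji}$. Set $w(*)=5/4$ and
\[
 \hw(j,i,s)=\hw_j:=\tfrac34+\eps(2j-L-1),\qquad w(j,i,s)=\hw_j+\eps\sigma .
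\]
The chain moves to level $j+\sigma$, or stays at level $j$ if $j+\sigma\notin[L]$. Within the new level $j'$, it lands at $y$ with probability $w(y)/(2M\hw_{j'})$.

Put $a_j=\frac34+\eps(2j-L)$. At level $j$, the ratio is $a_j$ on upward states and $a_{j-1}$ on downward states. Under $w\nu$, level $j$ thus receives mass $(a_{j-1}+a_j)/(4L)$, which is its own mass. Hence $w\nu$ is stationary, and with $\mu_0=w\nu$ the occupancy ratio is $w$ for every $\gamma$.

The small error of $\hw$ is exactly what sustains the slope of $w$ across levels. A weight that cannot see directions behaves as if the chain were a symmetric random walk, and calibration flattens it.

\begin{theorem}[No calibrator preserves accuracy]\label{thm:lb1}
For all $n\ge1$, $\gamma\in[0,1)$, $\eps\in(0,1/8]$ and $\kappa>0$,
\[
 R\ge2^{-10}\min\{1,\sqrt H\eps,\eps^2/\kappa\}.
\]
\end{theorem}

The loss is already visible at the population level and for one fixed reward.

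\begin{corollary}[An exact policy value can be lost]\label{cor:value}
Let $L$ be even, $\eps=1/(4L)$ and $H\ge1+9/\eps^2$. There are an instance with $2L+1$ states and $\|\hw-w\|_\infty\le\eps$, and a reward $|r|\le1$, such that $\E_\nu(\hw r)=\E_\mu r$, while every weight $\omega=f\circ\hw$ with $\Cal_1(\omega)=0$ has $|\E_\nu(\omega r)-\E_\mu r|\ge1/32$.
\end{corollary}

\subsection{The barrier at $n^{-2/5}$}\label{sec:fam2}

Fix an even integer $K$, a number $0<\alpha\le\eps\wedge1/(16K)$, and signs $\theta\in\{\pm1\}^K$ with average $\bar\theta$. The states other than $*$ form a path $1,\dots,K$, with $\nu(j)=1/(2K)$. Set
\[
 \hw_j=\frac58+\frac{2j-1}{8K},\qquad w_j=\hw_j+\alpha\theta_j,\qquad w_*=\frac54-\alpha\bar\theta .
\]
From $j$, the chain moves to each neighbor with probability $1/(8w_j)$ and otherwise stays. Under $\mu=w\nu$, every directed edge carries mass $1/(16K)$, so the chain is reversible. We again take $\mu_0=\mu$.

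A calibrator that cannot learn $\theta$ must pool many neighboring states. Its output then has large jumps between pools, and at a long horizon the flow across these jumps is itself a calibration error. With $B$ pools, the two errors are of order $\sqrt{B/n}$ and $B^{-2}$, which balance at $n^{-2/5}$. The next theorem makes this rigorous for all weights.

\begin{theorem}[Cost of a small budget]\label{thm:lb2}
Let $\bar b=1\wedge b$. There is a universal $c>0$ such that $R\gtrsim\bar b$ if $\kappa\le c(\eps\wedge\bar b)$, and $R\gtrsim1\wedge Hb^2$ if $\kappa\le c(\eps\wedge\bar b^2)$.
\end{theorem}

\section{Anchored isotonic Bellman calibration}

\subsection{The anchored fixed point}

Theorem~\ref{thm:lb1} suggests removing only as much imbalance as the budget requires. We do so by pulling each isotonic update toward the initial estimate.

Fix an integer $J\ge1$ and $\lambda\in(0,1]$. Cut $[1/2,2]$ into $J$ equal \emph{bins}, and call a bin empty if it contains no $\hw(X_i)$. Attach each empty bin to the next nonempty bin on its right, or to the last nonempty bin if there is none. This gives ordered \emph{cells} $1,\dots,d$ of positive empirical mass. We identify a vector in $\mathbb R^d$ with the corresponding step function of $\hw$. The \emph{anchor} $v$ takes, on each cell, the midpoint of that cell's nonempty bin. Define
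\begin{align*}
 \widehat F(u,f)&:=\Pn[u(f-\gamma f^+)]-(1-\gamma)\mathbb P_{0,n}f+\lambda\Pn[(u-v)f],\\
 \mathcal U_k&:=\{u\in\mathbb R^d:0\le u_1\le\dots\le u_k=\dots=u_d\le32\}.
\end{align*}
For $\tau\ge0$, let $u^{k,\tau}$ be the solution $u\in\mathcal U_k$ of
\begin{equation}\label{eq:vi}
 \widehat F(u,f)+\tau(f_d-f_1)\ge0\qquad\text{whenever }u+f\in\mathcal U_k .
\end{equation}
It exists and is unique by Lemma~\ref{lem:vi}. The parameter $\tau$ penalizes the range of $u$ and is used only in Section~\ref{sec:round}.

For $\tau=0$, \eqref{eq:vi} says that $u$ is the isotonic projection onto $\mathcal U_k$ of $(\widehat{\mathcal B}u+\lambda v)/(1+\lambda)$, where $\widehat{\mathcal B}u$ is the cellwise empirical adjoint Bellman update. This is the update of \citep{source}, applied to binned values, with an anchor, a cap, and the top cells pooled. An active cap would break empirical balance, so Algorithm~\ref{alg} pools enough cells to avoid it.

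\begin{algorithm}[h]
\caption{Anchored isotonic Bellman calibration}\label{alg}
\begin{algorithmic}[1]
\Require Initial estimate $\hw$, calibration sample, $J$ and $\lambda$.
\State Form the cells and the anchor, and compute $u^k:=u^{k,0}$ for $k=1,\dots,d$.
\State If $u^k_d<4$ for every $k$, set $\widehat k=d$.
\State Otherwise let $l$ be the first index with $u^l_d\ge4$. Set $\widehat k=l$ if $u^l_d<32$, and $\widehat k=l-1$ if not.
\State \Return $\widehat u=u^{\widehat k}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Calibration and accuracy of the anchored fixed point]\label{thm:ub1}
Let $\eta=\eps+1/J+\sqrt{J/n}$ and $\rho=1-\gamma+\lambda$. On $\mathcal M(\eps)$,
\[
 \{\E\,\Cal_2^2(\widehat u)\}^{1/2}\lesssim\sqrt{J/n}+\sqrt\lambda\,\eta,
 \qquad
 \{\E\|\widehat u-w\|_2^2\}^{1/2}\lesssim\eta/\sqrt\rho .
\]
\end{theorem}

The choice $\lambda\asymp\kappa^2/\eta^2$ gives error $\min(\sqrt H\eta,\eta^2/\kappa)$. The theorem assumes only B1 and B2. It needs no condition on the iterates or on the variation of the calibration function.

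\subsection{Rounding below the cube-root rate}\label{sec:round}

When $b>\eps$, taking $J\asymp1/b$ lets the dynamics amplify the binning error. We instead solve \eqref{eq:vi} on fine bins and coarsen afterward.

Given $u=u^{\widehat k,\tau}$ and a grid $u_1=t_0\le\dots\le t_B=u_d$, round $u(x)$ at random to one of its two neighboring grid points, preserving its mean. Put
\[
 \beta_j(y)=\frac{(y-t_{j-1})(t_j-y)}{t_j-t_{j-1}}\ \text{ for }t_{j-1}<y<t_j,
 \qquad\beta_j(y)=0\ \text{ otherwise},
\]
and $\Phi_j=\Pn\beta_j(u)$. Following \citep{lnr}, choose the grid so that all $\Phi_j$ equal a common value $\Phi$. The rounding errors then cancel at every interior grid point. Let $\omega^{(0)}$ be the resulting weight when $\tau=0$. Let $\omega^{(1)}$ be the resulting weight when $\tau$ and the grid are chosen jointly so that $\tau=\Phi$. This choice also cancels the errors at the two endpoints.

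\begin{theorem}[Rounded weights]\label{thm:ub2}
For every integer $B\ge1$, both weights exist. On $\mathcal M(\eps)$,
\begin{align*}
 \E\,\Cal_1(\omega^{(0)})&\lesssim\sqrt{B/n}+\sqrt\lambda\,\eta+B^{-2},&
 \E\|\omega^{(0)}-w\|_1&\lesssim\eta/\sqrt\rho+B^{-1},\\
 \E\,\Cal_1(\omega^{(1)})&\lesssim\sqrt{B/n}+\lambda,&
 \E\|\omega^{(1)}-w\|_1&\lesssim\sqrt H\eta+B^{-1}+HB^{-2}.
\end{align*}
\end{theorem}

The two lines explain the jump in Theorem~\ref{thm:main}. Rounding leaves an imbalance of order $B^{-2}$. If the budget covers it, nothing more is lost. Otherwise it must be removed, at a cost in accuracy $H$ times as large.

\section{Conclusion}

Bellman calibration has a price that supervised calibration does not. At long horizons, each further reduction in calibration error costs a proportional loss of worst-case accuracy, and no useful calibrator goes below order $n^{-2/5}$. When the initial estimate is already good, partial calibration with an anchor is the minimax choice.

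Two limitations remain. When $b>\eps$, our matching upper bound uses randomized weights and $\Cal_1$. For deterministic weights or $\Cal_2$, Corollary~\ref{cor:mon} locates the barrier but does not give the exact error throughout this range. Also, our upper bounds assume that the ratio is bounded above and below. The lower bounds extend to every larger model, but weak overlap may add further costs.

\appendix

\section{Proofs of the lower bounds}

Throughout this appendix, fix a feasible calibrator with output $\omega$, and let $\bar R$ be its worst-case risk over $\mathcal M(\eps)$.

\subsection{Amplification of the initial error}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Use the family of Section~\ref{sec:fam1} with $\theta$ uniformly distributed. The likelihood involves $\theta_{ji}$ only for the at most $3n$ pairs $(j,i)$ that occur in the sample. Given the sample and the output, the other signs are therefore independent and uniform. At a state with such a sign, $w$ equals $\hw_j\pm\eps$ with equal probability, so the conditional mean of $|\omega-w|$ is at least $\eps$. Letting $M\to\infty$ gives $\bar R\ge\eps/2$.

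Let $\Lambda=\min\{1/\eps,\sqrt H,\eps/\kappa\}$. We must show that $\bar R\ge2^{-10}\eps\Lambda$, and may now assume $\Lambda\ge128$. Then $\gamma\ge1/2$, and we can choose an even $L\in[\Lambda/128,\Lambda/64]$.

\emph{Step 1: one test function.} Let $G$ be $\omega$ clipped to $[a_0,a_L]$, and let $f=G-3/4$, so that $|f|\le\eps L$. Since $\mu_0=w\nu$,
\begin{equation}\label{eq:Dsplit}
 D(\omega,f)=\gamma\E_\nu[\omega(f-f^+)]+(1-\gamma)\E_\nu[(\omega-w)f].
\end{equation}
We have $(\omega-G)(G-G^+)\ge0$, because $G=a_L$ where $\omega>G$ and $G=a_0$ where $\omega<G$. Hence
\begin{equation}\label{eq:step1}
 \gamma\E_\nu[G(G-G^+)]\le\eps L\{\Cal_1(\omega)+\|\omega-w\|_1/H\}.
\end{equation}

\emph{Step 2: the output cannot see directions.} Let $m_j$ and $\zeta_j$ be the $\nu$-means of $G$ and $\sigma G$ on level $j$. Then $\zeta_j=M^{-1}\sum_i\theta_{ji}d_{ji}$, where the numbers $d_{ji}\in[-1,1]$ are determined by the output. Thus $\E|\zeta_j|\le3n/M+M^{-1/2}$.

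Given level $j$ and direction $\sigma$, with next level $j'$, the variables $G$ and $G^+$ are independent. Their means are $m_j+\sigma\zeta_j$ and $m_{j'}+\eps\zeta_{j'}/\hw_{j'}$. The mean of $G^2$ on level $j$ is at least $m_j^2$, and the state $*$ contributes a nonnegative variance term. Therefore
\begin{align}
 \E_\nu[G(G-G^+)]&\ge\frac1{4L}\sum_{j,\sigma}m_j(m_j-m_{j'})-2\max_j|\zeta_j|\notag\\
 &=\frac1{4L}\sum_{j<L}(m_{j+1}-m_j)^2-2\max_j|\zeta_j|.\label{eq:step2}
\end{align}

\emph{Step 3: an accurate output has a slope.} Away from $*$, $w\in[a_0,a_L]$, so $|G-w|\le|\omega-w|$. It follows that $(2L)^{-1}\sum_j|m_j-\hw_j|\le\|\omega-w\|_1$. The averages of $\hw_j$ over the upper and lower halves of the levels differ by $\eps L$. Hence $\max_jm_j-\min_jm_j\ge\eps L-4\|\omega-w\|_1$, and Cauchy--Schwarz gives
\[
 \sum_{j<L}(m_{j+1}-m_j)^2\ge(\eps L-4\|\omega-w\|_1)_+^2/L .
\]
Combine this with \eqref{eq:step1} and \eqref{eq:step2}, take expectations, apply Jensen's inequality, and let $M\to\infty$. The result is
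\[
 \frac{(\eps L-4\bar R)_+^2}{8L^2}\le\eps L\Bigl(\kappa+\frac{\bar R}H\Bigr).
\]
Suppose that $\bar R\le\eps L/8$. Then $\kappa+\bar R/H\ge\eps/(32L)$. But $\kappa\le\eps/(64L)$ and $H\ge(64L)^2$, so $\bar R\ge64\eps L$, a contradiction. Thus $\bar R>\eps L/8\ge2^{-10}\eps\Lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:value}]
Take $M=1$. Let $r$ equal $1$ on the upper half of the levels, $-1$ on the lower half, and $0$ at $*$. Then $\E_\mu r=\E_\nu(\hw r)=\eps L/4=1/16$. Let $\omega_j$ be the value of $\omega$ on level $j$. Identity \eqref{eq:Dsplit}, with test function $\omega$, gives
\[
 0=\frac\gamma{4L}\sum_{j<L}(\omega_{j+1}-\omega_j)^2+(1-\gamma)\E_\nu[(\omega-w)\omega].
\]
Since $(\omega-w)\omega\ge-w^2/4\ge-25/64$, Cauchy--Schwarz yields $\max_j\omega_j-\min_j\omega_j\le5L/(4\sqrt{H-1})\le5/48$. Hence $|\E_\nu(\omega r)|\le5/192<1/32$.
\end{proof}

\subsection{The barrier at $n^{-2/5}$}

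We now use the family of Section~\ref{sec:fam2}. There $w_j\in[5/8,7/8]$ and
\[
 1/(8K)\le w_{j+1}-w_j\le1/(2K).
\]
Say that a weight \emph{resolves $p$ states} if there are at least $p$ disjoint open intervals $I\subset(1/2,\infty)$, each satisfying $\Pr(\omega\in I\mid X=j)>2/3$ for some $j\in[K]$. The probability is over the seed, so this property does not involve $\theta$. The endpoints can be taken rational, which makes the selections below measurable.

We show that an accurate calibrated weight resolves many states, and then that resolving many states prevents calibration.

\begin{lemma}[Accuracy and calibration force resolution]\label{lem:resolve}
There are universal $c_1>0$ and $K_1$ such that, for $K\ge K_1$ and every $\theta$, a weight resolves $c_1K$ states if either of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\|\omega-w\|_1\le1/(256K)$;
\item $\gamma\ge1/2$, $\Cal_1(\omega)\le K^{-2}$ and $\|\omega-w\|_1\le\min\{1/64,H/K^2\}$.
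\end{enumerate}
\end{lemma}

\begin{proof}
(i) The open intervals of radius $1/(16K)$ around the $w_j$ are disjoint. A state at which $\omega$ misses its interval with probability above $1/4$ contributes more than $1/(128K^2)$ to $\|\omega-w\|_1$. So at most $K/2$ states do.

(ii) Let $G$ be $\omega$ clipped to $[1/2,1]$, and put $\Delta=G-G^+$ and $Z=\omega/w$. By \eqref{eq:D} and reversibility,
\[
 D(\omega,G)=\tfrac\gamma2\E_\mu[(Z-Z^+)\Delta]+(1-\gamma)\E_\nu[(\omega-w)G].
\]
The assumptions therefore give $\E_\mu[(Z-Z^+)\Delta]\le8/K^2$. If $\Delta>0$, then $\omega-\omega^+\ge\Delta$ and $0\le\omega^+<1$, so
\[
 Z-Z^+=\frac{\omega-\omega^+}{w}+\omega^+\Bigl(\frac1w-\frac1{w^+}\Bigr)\ge\frac\Delta2-\frac2K .
\]
The case $\Delta<0$ is symmetric. In all cases,
\[
 (Z-Z^+)\Delta\ge\Delta^2/2-2|\Delta|/K\ge\Delta^2/4-4/K^2,
\]
and hence $\E_\mu\Delta^2\le48/K^2$. Let $m_j$ and $s_j$ be the mean and variance of $G$ given $X=j$. Each directed edge has mass $1/(16K)$ and the seeds are independent, so
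\begin{equation}\label{eq:H1}
 \sum_{j<K}(m_{j+1}-m_j)^2+\sum_{j\le K}s_j\le384/K .
\end{equation}

The average of $m_j$ over the upper half of the path exceeds its average over the lower half by at least $1/8-2\alpha-4\|\omega-w\|_1$. For $K\ge4$ this is at least $1/32$. So there are $j_0<j'$ with $m_{j'}-m_{j_0}\ge1/32$.

Put $A=2^{21}$ and $\ell=A/K$, and assume $K\ge128A$. Recursively, let $j_{i+1}$ be the first index in $(j_i,j']$ at which $m\ge m_{j_i}+\ell$. Let $j_p$ be the last index obtained. Then $m_{j'}<m_{j_p}+\ell$ and
\[
 m_{j_{i+1}}-m_{j_i}\le\ell+|m_{j_{i+1}}-m_{j_{i+1}-1}| .
\]
Summing, and using \eqref{eq:H1} and Cauchy--Schwarz,
\[
 \frac1{32}\le\frac{(p+1)A}K+\sqrt{\frac{384p}K}.
\]
This forces $p\ge K/(128A)$, since otherwise both terms on the right are below $1/64$.

By \eqref{eq:H1}, at most $6144K/A^2\le K/(256A)$ states have $s_j>\ell^2/16$. At least $K/(256A)$ of $j_1,\dots,j_p$ remain. At each of them, $G$ lies in $(m_j-\ell/2,m_j+\ell/2)$ with probability at least $3/4$, by Chebyshev's inequality. These intervals are disjoint and lie above $1/2$. Their preimages under clipping are the required intervals.
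\end{proof}

\begin{lemma}[Resolution costs calibration]\label{lem:assouad}
There are universal $c_2>0$ and $K_2$ with the following property. Suppose that $K\ge K_2\vee(24\alpha/c_1)^2n$ and that, under every $\theta$, the output resolves $c_1K$ states with probability at least $1/2$. Then $\max_\theta\E_\theta\Cal_1(\omega)\ge c_2\alpha$.
\end{lemma}

\begin{proof}
\emph{Step 1: select states.} Put $Q=4/c_1$ and $K_2=4Q$. Suppose that the output resolves $c_1K$ states. At least $c_1K/2$ of its intervals have $\nu(\omega\in I)\le2/(c_1K)$. Fix one of them, and let $q_x=\Pr(\omega\in I\mid X=x)$. Then
\[
 \sum_{j\le K}q_j\le Q,\qquad q_*\le Q/K\le1/4,\qquad\max_{j\le K}q_j>2/3 .
\]
Let $(\mathcal Lq)_j=\sum_{i\sim j}(q_j-q_i)$, the sum running over neighbors on the path, and let $h=(q-1/2)_+$. The support of $h$ has at most $2Q<K$ points. So $h$ falls from above $1/6$ to $0$ within $2Q$ edges, and
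\[
 \sum_jh_j(\mathcal Lq)_j=\sum_{j<K}(h_{j+1}-h_j)(q_{j+1}-q_j)\ge\sum_{j<K}(h_{j+1}-h_j)^2\ge\frac1{72Q}.
\]
Since $\sum_jh_j\le Q$, some state $k$ satisfies
\begin{equation}\label{eq:peak}
 q_k>1/2,\qquad(\mathcal Lq)_k\ge1/(72Q^2).
\end{equation}
Disjoint intervals give distinct states. We obtain a set $\mathcal S$ of at least $c_1K/2$ states, with disjoint intervals $I_k$, determined by the output alone. If the output does not resolve $c_1K$ states, put $\mathcal S=\emptyset$. Then $\E_\theta|\mathcal S|\ge c_1K/4$ for every $\theta$.

\emph{Step 2: flip one sign.} Fix the output and $k\in\mathcal S$. Let $q$ correspond to $I_k$, and let $\bar\omega_x=\E(\omega\mid X=x)$. Under $\theta$,
\[
 D_\theta(\omega,\one_{I_k}\circ\omega)=\E_\nu[\omega\one_{I_k}(\omega)]-\gamma\sum_x\nu(x)\bar\omega_x(P_\pi q)_x-(1-\gamma)\sum_x\nu(x)w_xq_x ,
\]
where $(P_\pi q)_j=q_j-(\mathcal Lq)_j/(8w_j)$. Changing $\theta_k$ from $1$ to $-1$ lowers $w_k$ by $2\alpha$, raises $1/w_k$ by at least $2\alpha$, and raises $w_*$ by $2\alpha/K$. The imbalance therefore increases by at least
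\[
 \frac\alpha K\Bigl\{\frac\gamma8\,\bar\omega_k(\mathcal Lq)_k+(1-\gamma)(q_k-q_*)\Bigr\}\ge c'\frac\alpha K
\]
for a universal $c'>0$. Here we used \eqref{eq:peak} and $\bar\omega_k\ge q_k/2\ge1/4$. Define $T_k(\theta)=\one\{k\in\mathcal S\}|D_\theta(\omega,\one_{I_k}\circ\omega)|$. If $\theta$ and $\theta'$ differ only at $k$, then
\begin{equation}\label{eq:flip}
 T_k(\theta)+T_k(\theta')\ge c'(\alpha/K)\one\{k\in\mathcal S\}.
\end{equation}

\emph{Step 3: Assouad's argument.} The two transition kernels differ only at state $k$. There each move has probability at least $1/7$ and changes by at most $\alpha$, while staying has probability at least $3/5$. The $\chi^2$ divergence for one transition is thus at most $21\alpha^2/(2K)$. The two initial laws differ by $\alpha/K$ at $k$ and at $*$, so their $\chi^2$ divergence is at most $6\alpha^2/K$. The laws of the sample have KL divergence at most $17n\alpha^2/K$. By Pinsker's inequality, their total variation distance is at most $3\alpha\sqrt{n/K}\le c_1/8$.

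Integrating \eqref{eq:flip} against the minimum of the two laws gives
\[
 \E_\theta T_k(\theta)+\E_{\theta'}T_k(\theta')\ge c'(\alpha/K)\{\Pr\nolimits_\theta(k\in\mathcal S)-c_1/8\}.
\]
The intervals are disjoint, so $\Cal_1(\omega)\ge\sum_kT_k(\theta)$ under $\theta$. Summing over $k$ and averaging over $\theta$ yields $2\max_\theta\E_\theta\Cal_1(\omega)\ge c'c_1\alpha/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
Let $\alpha=2\kappa/c_2$, and let $K$ be the smallest even integer that is at least $K_1\vee K_2\vee(24\alpha/c_1)^2n$. Then $1/K\asymp\bar b$. For small $c$, the condition $\kappa\le c(\eps\wedge\bar b)$ gives $\alpha\le\eps\wedge1/(16K)$, so the family lies in $\mathcal M(\eps)$. By feasibility and Lemma~\ref{lem:assouad}, there is a $\theta$ under which the output resolves $c_1K$ states with probability below $1/2$. Lemma~\ref{lem:resolve}(i) and Markov's inequality then give $\bar R\ge1/(512K)\gtrsim\bar b$.

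Now let $\kappa\le c(\eps\wedge\bar b^2)$. If $\gamma<1/2$, then $1\wedge Hb^2\le2\bar b$ and the first claim suffices. Otherwise, note that $\kappa\le1/(4K^2)$ for small $c$. If $\bar R\le\frac14\min\{1/64,H/K^2\}$, Markov's inequality would give condition (ii) of Lemma~\ref{lem:resolve} with probability at least $1/2$ under every $\theta$. This is impossible, so $\bar R\gtrsim1\wedge H\bar b^2=1\wedge Hb^2$.
\end{proof}

\section{Proofs of the upper bounds}

We first establish deterministic properties of \eqref{eq:vi}, then an energy inequality, and finally the two theorems. Recall that $\rho=1-\gamma+\lambda\in(0,2]$.

\subsection{Comparison and exact balance}

Call $f$ \emph{admissible} at $u\in\mathcal U_k$ if $u+tf\in\mathcal U_k$ for small $t>0$. The inequality in \eqref{eq:vi} holds for every admissible $f$.

\begin{lemma}[Properties of the anchored fixed point]\label{lem:vi}
Problem \eqref{eq:vi} has a unique solution $u=u^{k,\tau}$, and the following hold.
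\begin{enumerate}[label=(\alph*)]
\item Let $u'=u^{k',\tau'}$ and $f=\one\{u'>u\}$. If $f$ is constant on cells $k\wedge k',\dots,d$, then
\[
 \rho\,\Pn(u'-u)_+\le(\tau-\tau')(f_d-f_1).
\]
\item $\Pn|u^{k,\tau}-u^{k,\tau'}|\le2|\tau-\tau'|/\rho$ and $u^{k,\tau}_d\le u^{k,0}_d$.
\item $u>0$. If $u_d<32$, then $\widehat F(u,g\circ u)+\tau\{g(u_d)-g(u_1)\}=0$ for every function $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the left side of \eqref{eq:vi} as $\langle V(u),f\rangle$ with $V$ affine. By Brouwer's theorem, the map sending $u$ to the Euclidean projection of $u-V(u)$ onto $\mathcal U_k$ has a fixed point. Any fixed point solves \eqref{eq:vi}. The proof of (a) applies to arbitrary solutions, so it also gives uniqueness.

(a) Within a level set of $u$, the indicator $f$ is nondecreasing, and $u<32$ where $f=1$. So $f$ is admissible at $u$. Within a level set of $u'$, it is nonincreasing, and $u'>0$ where $f=1$. So $-f$ is admissible at $u'$. The two inequalities give $\widehat F(u',f)-\widehat F(u,f)\le(\tau-\tau')(f_d-f_1)$. The left side equals
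\[
 (1+\lambda)\Pn(u'-u)_+-\gamma\Pn[(u'-u)f^+]\ge\rho\,\Pn(u'-u)_+ .
\]

(b) For the first claim, apply (a) in both orders with $k'=k$. For the second, take $u=u^{k,0}$ and $u'=u^{k,\tau}$. If $f_d=1$, the right side in (a) is nonpositive and the left side is positive, a contradiction.

(c) If $f=\one\{u=0\}$ is not identically zero, then it is admissible and $f_1=1$. But then $\widehat F(u,f)+\tau(f_d-f_1)\le-\lambda\Pn(vf)<0$, contradicting \eqref{eq:vi}. Hence $u>0$. If also $u_d<32$, both $g\circ u$ and its negative are admissible.
\end{proof}

The solution $u^1$ is the constant $(1-\gamma+\lambda\Pn v)/\rho\le2$. Hence $l\ge2$ in Algorithm~\ref{alg}, the algorithm is well defined, and $\widehat u_d<32$ in every case.

\subsection{An energy inequality}

Let $F(u,f)=D(u,f)+\lambda\E_\nu[(u-v)f]$ be the population version of $\widehat F$. Define the Hilbert norm
\[
 \|f\|_{\mathcal E}^2:=\E_\mu[\gamma(f-f^+)^2+\rho f^2].
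\]
By \eqref{eq:occ}, $\gamma\mu P_\pi\le\mu$ and $(1-\gamma)\mu_0\le\mu$. Also $\nu/2\le\mu\le2\nu$. Writing $f-\gamma f^+=\gamma(f-f^+)+(1-\gamma)f$ and using Jensen's inequality, we obtain
\begin{equation}\label{eq:norms}
\begin{gathered}
 \tfrac\rho2\|f\|_2^2\le\|f\|_{\mathcal E}^2\le10\|f\|_2^2,\\
 \E_\nu(f-\gamma f^+)^2\le2\|f\|_{\mathcal E}^2,\qquad
 (1-\gamma)^2\E_{\mu_0}f^2\le\|f\|_{\mathcal E}^2 .
\end{gathered}
\end{equation}

\begin{lemma}[Sampling error]\label{lem:noise}
There is a random variable $\xi\ge0$ with $\E\xi^2\lesssim J/n$ such that $|\widehat F(u,f)-F(u,f)|\le\xi\|f\|_{\mathcal E}$ for all $u\in\mathcal U_d$ and $f\in\mathbb R^d$.
\end{lemma}

\begin{proof}
Consider the nonrandom space of functions of $\hw$ that are constant on each bin, modulo $\nu$-null functions. Let $e$ be the vector formed by a $\|\cdot\|_{\mathcal E}$-orthonormal basis. It has at most $J$ coordinates. By \eqref{eq:norms}, each of the vectors
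\[
 Y_1=e-\gamma e^+,\qquad Y_2=\lambda e,\qquad Y_0=(1-\gamma)e
\]
has mean squared length at most $2J$, the last under $\mu_0$. The claimed inequality holds with
\[
 \xi=\sum_{i=1,2}\sup_h|(\Pn-\E_\nu)(hY_i)|+|(\mathbb P_{0,n}-\E_{\mu_0})Y_0|,
\]
where $h$ ranges over nondecreasing bin functions with values in $[0,32]$. The last term has second moment at most $2J/n$.

Since $h=\int_0^{32}\one\{h>t\}\,dt$, it suffices, up to a factor $32$, to take the suprema over indicators of upper sets of bins. Symmetrize, condition on the sample, and sort it by decreasing $\hw(X_i)$. The sums over upper sets are then partial sums of a vector martingale. Doob's $L^2$ inequality bounds the second moment of each supremum by $C\E|Y_i|^2/n\lesssim J/n$.
\end{proof}

Put $\delta=\|v-w\|_2+\xi$. On nonempty bins $|v-\hw|\le1/J$. The expected $\nu$-mass of the empty bins is at most $J/n$, because $p(1-p)^n\le1/n$. Hence
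\begin{equation}\label{eq:delta}
 \E\delta^2\lesssim\eta^2 .
\end{equation}

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $u=u^k$, let $\tilde v\in[1/2,2]^d$ be nondecreasing, and let $T\in\{2,16\}$. Put $z=u/\tilde v$ and $\phi=(z\wedge T)-1$. Suppose that $\phi$ is constant on cells $k,\dots,d$, and that $\tilde v=v$ outside a possibly empty subset $S$ of these cells. Then
\[
 \|\phi\|_{\mathcal E}\lesssim\delta+\|\one_S\|_{\mathcal E}.
\]
\end{lemma}

\begin{proof}
Within a level set of $u$, the function $\phi$ is nonincreasing. Also $u>0$, and $\phi>0$ where $u=32$. So $-\phi$ is admissible, $\widehat F(u,\phi)\le0$, and $F(u,\phi)\le\xi\|\phi\|_{\mathcal E}$.

Using \eqref{eq:D} and $u-w=w(z-1)+(v-w)z+(\tilde v-v)z$, write $F(u,\phi)=A_1+A_2+A_3$, where
\begin{align*}
 A_1&=\E_\mu[(z-1)(\phi-\gamma\phi^+)]+\lambda\E_\nu[\tilde v(z-1)\phi],\\
 A_2&=\E_\nu[(v-w)z(\phi-\gamma\phi^+)],\\
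 A_3&=\E_\nu[(\tilde v-v)\{z(\phi-\gamma\phi^+)+\lambda\phi\}].
\end{align*}
Where $z-1\ne\phi$, we have $z-1>\phi=T-1$ and $\phi-\gamma\phi^+\ge0$. Replacing $z-1$ by $\phi$ can therefore only decrease $A_1$. Moreover,
\[
 2\E_\mu[\phi(\phi-\gamma\phi^+)]=\E_\mu[\gamma(\phi-\phi^+)^2+(1-\gamma)\phi^2]+\E_\mu[\phi^2-\gamma(\phi^+)^2],
\]
and the last term is nonnegative because $\gamma\mu P_\pi\le\mu$. Since $\tilde v\ge w/4$, we conclude that $A_1\ge\|\phi\|_{\mathcal E}^2/4$.

Next, $z\le64$, so \eqref{eq:norms} gives $|A_2|\lesssim\|v-w\|_2\|\phi\|_{\mathcal E}$.

Finally, the integrand of $A_3$ vanishes outside $S$. Since $\phi$ is bounded and constant on $S$, the integrand on $S$ is at most $C\{\gamma\one(X^+\notin S)+\rho\}$ in absolute value. So $|A_3|\lesssim\|\one_S\|_{\mathcal E}^2$.

Together these give $\|\phi\|_{\mathcal E}^2\lesssim\delta\|\phi\|_{\mathcal E}+\|\one_S\|_{\mathcal E}^2$, which proves the lemma.
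\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub1}]
We show that Lemma~\ref{lem:energy} applies to $\widehat u$, with $T=2$ and with $\|\one_S\|_{\mathcal E}\lesssim\delta$. There are three cases.

If $\widehat k=d$, take $\tilde v=v$ and $S=\emptyset$.

If $\widehat k=l$, make the same choice. On the pooled cells $\widehat u\ge4$, so $z\ge2$ and $\phi=1$ there.

If $\widehat k=l-1$, let $S=\{l,\dots,d\}$. Then $\widehat u<4$ everywhere and $u^l=32$ on $S$. If $u^l_{l-1}>\widehat u_{l-1}$, the indicator $\one\{u^l>\widehat u\}$ would equal one on cells $l-1,\dots,d$. Lemma~\ref{lem:vi}(a) would then give $\Pn(u^l-\widehat u)_+\le0$, which is false. So $u^l<4$ outside $S$. Consequently $\phi'=\{(u^l/v)\wedge16\}-1$ equals $15$ on $S$ and is below $7$ elsewhere. Lemma~\ref{lem:energy}, applied to $u^l$ with $\tilde v=v$, $T=16$ and an empty exceptional set, gives
\[
 \|\one_S\|_{\mathcal E}\le\|\phi'\|_{\mathcal E}/8\lesssim\delta .
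\]
For $\widehat u$, take this $S$ and $\tilde v=v\wedge v_{l-1}$, which is constant on cells $l-1,\dots,d$.

In all three cases, $\|\phi\|_{\mathcal E}\lesssim\delta$. Since $z\le64$, we have $|\widehat u-v|\le126|\phi|+2\one_S$. By \eqref{eq:norms},
\begin{equation}\label{eq:acc}
 \|\widehat u-v\|_2\lesssim\delta/\sqrt\rho .
\end{equation}
With \eqref{eq:delta}, this proves the accuracy bound.

For $f=g\circ\widehat u$, Lemma~\ref{lem:vi}(c) gives $\widehat F(\widehat u,f)=0$. Hence
\[
 |D(\widehat u,f)|\le\xi\|f\|_{\mathcal E}+\lambda\|\widehat u-v\|_2\|f\|_2\lesssim(\xi+\sqrt\lambda\,\delta)\|f\|_2 ,
\]
which proves the calibration bound.
\end{proof}

\subsection{Rounded weights}

We use two standard facts. First, for every probability measure $Q$, the nondecreasing functions with values in $[-V,V]$ have $L^2(Q)$ log-covering number at most $CV/t$ at radius $t$ \citep[Theorem~2.7.5]{vw}. Second, let $B\ge1$. If a class is bounded by a universal constant and has log-covering numbers at most $CB/t$ uniformly in $Q$, then the expected supremum of its empirical deviations is at most $C\sqrt{B/n}$ \citep[Theorem~2.14.1]{vw}.

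By the Jordan decomposition, the second fact applies to bounded functions of $\hw$ with total variation $O(B)$. By a product cover, it also applies to $u(X)f(X^+)$, with $f$ of this kind and $u$ bounded and nondecreasing in $\hw$.

\begin{proof}[Proof of Theorem~\ref{thm:ub2}]
\emph{Step 1: existence.} Fix $\iota\in\{0,1\}$. For a probability vector $p\in\mathbb R^B$ and $\tau\in[0,8]$, let $u=u^{\widehat k,\tau}$ and use the grid with $t_j-t_{j-1}=p_j(u_d-u_1)$. Each $\Phi_j$ lies in $[0,8]$. It is continuous in $(p,\tau)$ by Lemma~\ref{lem:vi}(b) and the joint continuity of $\beta_j$ in its argument and endpoints. Let $\bar\Phi$ be the average of the $\Phi_j$, and $s=\sum_j(\bar\Phi-\Phi_j)_+$. By Brouwer's theorem, the map
\[
 p_j\mapsto\frac{p_j+(\bar\Phi-\Phi_j)_+}{1+s},\qquad\tau\mapsto\iota\bar\Phi
\]
has a fixed point. There $sp_j=(\bar\Phi-\Phi_j)_+$ for all $j$. If $s>0$, some $j$ has $\Phi_j>\bar\Phi$. Then $p_j=0$ and so $\Phi_j=0$, a contradiction. Hence all $\Phi_j$ equal a common $\Phi$, and $\tau=\iota\Phi$. This defines $\omega=\omega^{(\iota)}$. The construction depends on the sample through finitely many counts, so it can be made measurable.

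Since $\Phi\le\frac14(t_j-t_{j-1})\Pn(t_{j-1}<u<t_j)$ for every $j$, summing square roots and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:Phi}
 \Phi\le8/B^2 .
\end{equation}

\emph{Step 2: calibration.} Let $|g|\le1$, $\tilde g=\E\{g(\omega)\mid X\}$ and $\tilde h=\E\{\omega g(\omega)\mid X\}$. The seeds are independent, so
\[
 D(\omega,g\circ\omega)=\E_\nu\tilde h-\gamma\E_\nu(u\tilde g^+)-(1-\gamma)\E_{\mu_0}\tilde g .
\]
Let $\widehat D_g$ be the same expression with empirical averages. As functions of $\hw$, both $\tilde g$ and $\tilde h$ are bounded by $32$ and have total variation at most $64B$. Hence
\[
 \E\sup_g|D(\omega,g\circ\omega)-\widehat D_g|\lesssim\sqrt{B/n}.
\]
The covariance formula for a two-point distribution gives
\[
 \tilde h=u\tilde g+\sum_j\beta_j(u)\{g(t_j)-g(t_{j-1})\}.
\]
As in \citep{lnr}, the empirical average of the sum telescopes, here to $\Phi\{g(u_d)-g(u_1)\}$. Now $\tilde g$ is a function of $u$ that agrees with $g$ at $u_1$ and $u_d$, and $u_d\le\widehat u_d<32$ by Lemma~\ref{lem:vi}(b). So Lemma~\ref{lem:vi}(c) gives
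\[
 \widehat D_g=(\Phi-\tau)\{g(u_d)-g(u_1)\}-\lambda\Pn[(u-v)\tilde g].
\]
For $\iota=1$, this yields $|\widehat D_g|\le32\lambda$. For $\iota=0$, it yields $|\widehat D_g|\le16/B^2+\lambda\Pn|\widehat u-v|$. The function $|\widehat u-v|$ has total variation $O(1)$, so \eqref{eq:acc} gives $\lambda\E\Pn|\widehat u-v|\lesssim\sqrt\lambda\,\eta+n^{-1/2}$. Both calibration bounds follow.

\emph{Step 3: accuracy.} We have $\E(|\omega-u|\mid X)=2\sum_j\beta_j(u)$. By \eqref{eq:Phi}, the empirical mean of this function is $2B\Phi\le16/B$. By Lemma~\ref{lem:vi}(b), $\Pn|u-\widehat u|\le2\tau/\rho\le16\iota H/B^2$. Both functions are bounded and have total variation $O(1)$ in $\hw$. Passing to their $\nu$-means therefore costs $O(n^{-1/2})$ in expectation. By Theorem~\ref{thm:ub1},
\[
 \E\|\omega-w\|_1\lesssim\eta/\sqrt\rho+B^{-1}+\iota HB^{-2}+n^{-1/2}.
\]
Since $n^{-1/2}\le\eta$ and $1/H\le\rho\le2$, both accuracy bounds follow.
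\end{proof}

\section{Proof of the calibration--accuracy frontier}

Take $c_0=c\wedge\frac12$, with $c$ from Theorem~\ref{thm:lb2}. For any $t>0$, the inequality $\kappa\le tn^{-2/5}$ is equivalent to $\kappa\le t^5b^2$. We also use
\begin{equation}\label{eq:amgm}
 2\sqrt Hx\le x^2/\kappa+H\kappa\qquad(x\ge0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds.} Theorem~\ref{thm:lb1} gives the term $\min\{1,\sqrt H\eps,\eps^2/\kappa\}$, which is at least $\eps$. If $\bar b\le\eps$, this also gives $R\gtrsim\bar b$. If $\bar b>\eps$, Theorem~\ref{thm:lb2} does. This proves the lower bound in the first line.

In the second regime, $\kappa\le c_0(\eps\wedge\bar b^2)$, so Theorem~\ref{thm:lb2} adds the term $1\wedge Hb^2$. By \eqref{eq:amgm}, $\sqrt H\eps\le\min(\sqrt H\eps,\eps^2/\kappa)+Hb^2$. This proves the lower bound in the second line.

\emph{Upper bounds.} Let $a\in(0,1]$ be a small universal constant. The constant weight has zero calibration error and loss at most one, so we may assume $b\le a$. Take $B=\lfloor a/b\rfloor$ and $J=\lceil n^{1/3}\rceil$. Then
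\[
 \sqrt{B/n}\le\sqrt a\,\kappa,\qquad1/B\le2b/a,\qquad\eta\asymp\eps+n^{-1/3}.
\]
If $\eps\ge n^{-1/3}$, then $\eta\asymp\eps$. Otherwise $\kappa\le n^{-1/3}$, and
\begin{equation}\label{eq:small}
 \eta^2/\kappa\lesssim n^{-2/3}/\kappa\le b .
\end{equation}

In the first regime, use $\omega^{(0)}$ with $\lambda=a\kappa^2/\eta^2$. Since $b^2\le\kappa/C_0^5$, its expected calibration error is at most $C(\sqrt a+a^{-2}C_0^{-5})\kappa$. It is feasible if we choose $a$ small and then $C_0$ large. Its risk is at most a constant times $\min(\sqrt H\eta,\eta^2/\kappa)+b$. Either $\eta\asymp\eps$ or \eqref{eq:small} holds, and in both cases this has the required order.

In the second regime, use $\omega^{(1)}$ with $\lambda=a\kappa$. It is feasible for small $a$, and its risk is at most a constant times $\sqrt H\eta+b+Hb^2$. Either $\eta\asymp\eps$, or \eqref{eq:amgm} and \eqref{eq:small} give $\sqrt H\eta\lesssim b+Hb^2$.
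\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mon}]
If $b>a$, use the constant weight. Otherwise use $\widehat u$ with $J=\lfloor a/b\rfloor$ and $\lambda=a\kappa^2/\eta^2$. Then $\sqrt{J/n}\le\sqrt a\,\kappa$ and $\eta\asymp\eps+b$. For small $a$, Theorem~\ref{thm:ub1} gives $\E\,\Cal_2(\widehat u)\le\kappa$ and
\[
 R_{\rm mon}\lesssim\min\{1,\ \sqrt H(\eps+b),\ (\eps+b)^2/\kappa\}.
\]
With Theorem~\ref{thm:lb1}, this proves (a). One of $H(\eps+b)^2$ and $(\eps+b)^2/\kappa$ is at most $2\Gamma$, so the same bound gives $R_{\rm mon}\lesssim\sqrt\Gamma$.

Finally, let $\Gamma\ge4c_0^{-5}$. Then $\eps^2$ or $b^2$ is at least $c_0^{-5}(\kappa+1/H)$. In the first case, Theorem~\ref{thm:lb1} gives $R\gtrsim1$. In the second, $\kappa\le c_0n^{-2/5}$ and $Hb^2\ge1$, so Theorem~\ref{thm:main} gives $R\gtrsim1$.
\end{proof}

\end{document}
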